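# Exactness of the adaptive TAP approximation: The integration by parts approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the adaptive TAP theory of Opper and Winther is exact in the thermodynamic limit, for orthogonally invariant couplings and a general single variable distribution. Like them, we assume replica symmetry. One integration by parts over the orthogonal group, applied to four pairs of vectors, leads to the marginals, the Onsager terms, the agreement of the TAP and replica free energies, and the stability condition. We verify the assumption in an explicit range of couplings, which includes that of the known high temperature theorems for Ising spins in a field.

---

Inference in a large probabilistic model requires marginals and a normalizing constant. Mean field methods replace these high dimensional integrals by nonlinear equations. For dense random couplings the appropriate equations are of TAP type [1], with an Onsager term that depends on the matrix ensemble [2]. Opper and Winther [3] proposed to compute this term from the given matrix. Their main claim, based on cavity and replica arguments, is that the resulting theory is exact for non-glassy systems. The Onsager terms tend to the correct constant, the free energy tends to the replica symmetric one, and positivity of the susceptibility matrix becomes the de Almeida–Thouless (AT) condition.

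Several authors have proved parts of this picture. For Ising spins at high temperature, the free energy was obtained in zero field by a second moment calculation [4]. In a field, the free energy [5] and the TAP equations [6] were obtained from second moments conditioned on a message passing algorithm. The closest result for general spins [7] assumes rapid mixing and analyzes the long time behaviour of a dynamical mean field limit. The Ising free energy at all temperatures is determined in [8] using ultrametricity. The adaptive Onsager terms were studied in [9], with asymptotic freeness as a hypothesis.

This letter proves the claim directly from the concentration of the overlaps. It uses no message passing, spherical integrals, dynamics, ultrametricity or theorems of free probability. Deriving TAP equations by Stein's method is Chatterjee's idea for the SK model [10]. Rotation identities are classical for resolvents [11] and determine the spectral overlaps in [8]; Lemma 2 is a replica symmetric counterpart of that step. The union bound over diagonal matrices appears in [12], the link between the AT condition and a spectral edge in [13] for the SK model, and the decomposition used for Theorem 2 in [14]. Our central observation is that *the cavity field is the divergence of the magnetization on the orthogonal group*, Eq. (11). Integration by parts is then Stein's equation for the cavity field.

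We consider the models

$$P(dS)=\frac1Z\exp\Big[\tfrac12S^TJS+\sum_i\theta_iS_i\Big]\prod_{i=1}^N\rho(dS_i),\qquad F=-\ln Z .\tag{1}$$

As in [4–8], we take the ensembles of [2,3] to be $J=O\,{\rm diag}(d_k)\,O^T$ with $O$ Haar distributed on $SO(N)$. The $d_k\in[d_-,d_+]$ are deterministic, and their empirical law tends to a law $\mu$ that is not a point mass. Random spectra, as in the Gaussian SK and Hopfield models, are covered by conditioning. The fields $\theta_i$ are deterministic, and their empirical law converges, with its second moment, to the law of a variable $\theta$.

The measure $\rho$ is finite, positive and not a point mass. Its normalized tilts are

$$\pi_{h,w}(dS)=e^{hS+wS^2/2-\ell(h,w)}\rho(dS).$$

Brackets denote Gibbs averages, $\mathbb E$ the average over $J$ and $S$, and a bar the average over sites. To control tails, we assume that $\mathbb E\,\overline{S_i^4}$ is bounded, and that for some $w_0>\max(d_+,0)$ the tilts with $h\in\mathbb R$, $w\le w_0$ exist and have uniformly bounded variances. Both conditions are automatic for bounded spins. We write $(a,b)=\overline{a_ib_i}$, $|a|^2=(a,a)$, $\tau=N^{-1}{\rm Tr}$ and $m=\langle S\rangle$.

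The ensemble enters through $g_k(\lambda)=\int(\lambda-u)^{-k}\mu(du)$. For $0<\Delta<g_1(d_+)$, define $\lambda>d_+$ by $g_1(\lambda)=\Delta$, and put

$$R(\Delta)=\lambda-\frac1\Delta,\qquad G(\Delta)=\frac12\int_0^\Delta R .$$

The function $R$ is analytic on $[0,g_1(d_+))$, takes values in $(d_-,d_+)$, and has $R(0)=\int u\,d\mu$ and $R'=\Delta^{-2}-1/g_2>0$. With $V=R(\Delta)$ and $\sigma^2=qR'(\Delta)$, the replica symmetric free energy of [3] is

$$f(q,\Delta)=-G(\Delta)+\tfrac12\Delta(\sigma^2+V)-E\,\ell(\theta+y,V),\tag{2}$$

where $y\sim N(0,\sigma^2)$ is independent of $\theta$.

Adaptive TAP theory approximates the $i$th marginal by the tilt $\pi_i$ with $h=\theta_i+(Jm)_i-V_im_i$ and $w=V_i$. If $\pi_i$ has mean $\hat m_i$ and variance $c_i$, the $V_i$ are required to solve

$$[(\Lambda-J)^{-1}]_{ii}=c_i,\qquad\Lambda={\rm diag}(V_i+1/c_i),\tag{3}$$

with $X=\Lambda-J$ positive definite. The adaptive free energy is

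$$\Phi=\sum_i\Big[\int\ln\frac{d\pi_i}{d\rho}\,d\pi_i-\theta_i\hat m_i\Big]-\frac12\hat m^TJ\hat m+\frac12\Big[\ln\det X+\sum_i(\ln c_i-V_ic_i)\Big].\tag{4}$$

In the thermodynamic limit, we call uniformly bounded $V_i$ a *stable solution* of (3) if there are a constant $\eta>0$ and symmetric matrices $X\succeq\eta$ such that

$$\tau|X-(\Lambda-J)|\to0,\qquad\overline{|(X^{-1})_{ii}-c_i|}\to0 .\tag{5}$$

This $X$ is the one used in (4). Exact solutions with $\Lambda-J\succeq\eta$ are included, but the definition also allows us to disregard $o(N)$ eigenvalues. Limits of random quantities are in probability unless stated otherwise.

**Theorem 1.** *Assume replica symmetry: two independent samples from* (1) *satisfy*

$$(S,S')\to q,\qquad(S,S)\to q+\Delta,\tag{6}$$

*for constants $q$ and $\Delta\in(0,g_1(d_+))$. Put $y_i=(Jm)_i-Vm_i$ and $\pi_i=\pi_{\theta_i+y_i,V}$.*

*(a) For continuous $\phi$ of at most quadratic growth, $\overline{|\langle\phi(S_i)\rangle-\pi_i(\phi)|}\to0$. The empirical law of $(\theta_i,y_i)$ tends to the law of $(\theta,y)$, and $(q,\Delta)$ is a stationary point of $f$.*

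*(b) Equation* (3) *has a stable solution if and only if the AT condition*

$$1-2G''(\Delta)\lim\overline{c_i^2}>0\tag{7}$$

*holds. Every stable solution satisfies $\overline{|V_i-2G'(\Delta)|}\to0$ and $\Phi/N\to f(q,\Delta)$.*

*(c) If the hypotheses hold for all couplings $sJ$, $0<s\le1$, with order parameters $(q_s,\Delta_s)$ absolutely continuous on $[0,1]$, then also $F/N\to f(q,\Delta)$.*

Parts (a) and (b) are the claims of [3]. Part (c) justifies the replica formula against which those claims were tested.

We begin with what replica symmetry says about the fluctuation $x=S-m$. Restricting the spins to a bounded interval gives $Z\ge e^{-CN}$, whereas

$$Z\big\langle e^{(w_0-d_+)N|S|^2/2}\big\rangle\le e^{\sum_i\ell(\theta_i,w_0)}\le e^{CN}.$$

Hence every Gibbs moment of $|S|$ is bounded, uniformly in $J$ and $N$. Call a quantity *moderate* if it is bounded by $C(1+|S|)^C$, and write $Y\simeq Y'$ if $\mathbb E|Y-Y'|\to0$. Such a relation between moderate quantities survives multiplication by a moderate factor and Gibbs averaging.

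Let $\chi=\langle xx^T\rangle$ and $\epsilon^2=\|\chi\|/N\le C$. The four terms of $(S,S')=|m|^2+(m,x)+(m,x')+(x,x')$ are orthogonal under the Gibbs average. Therefore

$$\epsilon^4\le N^{-2}{\rm Tr}\chi^2=\langle(x,x')^2\rangle\le\langle((S,S')-q)^2\rangle\simeq0 .$$

For any vector $n$ not depending on $S$, and any scalar $Y$,

$$\langle(n,x)^2\rangle\le\epsilon^2|n|^2,\qquad|\langle xY\rangle|\le\epsilon\langle Y^2\rangle^{1/2},\tag{8}$$

the second bound being dual to the first. In particular $|m|^2\simeq q$ and $|x|^2\simeq\Delta$. We set $B=J-V$ and split the local field as $BS=y+\xi$, with $y=Bm$ and $\xi=Bx$.

Next comes the integration by parts. For antisymmetric $A$, let $D_A$ be the derivative along $J\mapsto e^{tA}Je^{-tA}$ at fixed $S$. It sends $J^k$ to $[A,J^k]$ and the exponent in (1) to $S^TAJS$. Write $D_{ij}=-D_{ji}$ for the case $A=e_ie_j^T-e_je_i^T$. Let $D_i$ be the vector $(D_{ij})_j$, and define the divergence $(\mathcal Lb)_i=N^{-1}\sum_jD_{ij}b_j$. For vector functions $a,b$ of $(J,S)$, put

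$$\Omega(a,b)=(a,\mathcal Lb)-(b,\mathcal La)+T(S)-T(m),$$
$$T(n)=(a,n)(b,Jn)-(b,n)(a,Jn).$$

We may replace $J$ by $B$ in $T$, and antisymmetry gives $-(b,\mathcal La)=\overline{(b,D_ia_i)}$. All functions used below are smooth in $J$ with derivatives of polynomial growth in $S$, so we may differentiate under Gibbs averages.

**Lemma 1.** *Let $a,b$ be moderate. Let $W$ be a smooth function of finitely many vectors $J^kS$, $J^km$, moderate together with its derivative for the norm $|\cdot|$. Then $\mathbb E[W\Omega(a,b)]\to0$.*

*Proof.* By Haar invariance, $N^{-2}\sum_{ij}D_{ij}\langle Wa_ib_j\rangle$ has mean zero. Differentiate the three factors and the Gibbs density. With $A=(ab^T-ba^T)/N^2$, so that $T(n)=n^TAJn$, this gives

$$\mathbb E[W\Omega(a,b)]=\mathbb E\big[W\,{\rm Tr}(AJ\chi)-D_AW\big].$$

The trace is at most $C\epsilon^2|a||b|$ in modulus. Moreover $\|D_AJ^k\|\le C|a||b|/N$, and (8) gives $|D_Am|=|\langle xT(S)\rangle|\le C\epsilon|a||b|$, where $a,b$ are held fixed in the bracket. So the right side tends to zero. ∎

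We first apply this to the spectral measures $\nu_N(p)=(x,p(J)x)$ and $\alpha_N(p)=(m,p(J)m)$, where $p$ is a polynomial in $u$.

**Lemma 2.** *The measure $\nu_N$ tends to $\nu=\mu/(\lambda-u)$, and $\alpha_N$ tends to $q\mu/[g_2(\lambda)\,(\lambda-u)^2]$.*

*Proof.* Write $p$ also for $p(J)$. For a constant vector $n$,

$$D_{ij}(pn)_k=\delta_{ki}(pn)_j-\delta_{kj}(pn)_i-p_{ki}n_j+p_{kj}n_i .\tag{9}$$

Setting $k=j$ and summing gives $\mathcal L(pn)=(\tau p-p)n$. Adding the derivative of the Gibbs density, we find

$$\mathcal L(pm)=(\tau p-p)m+n_p,\qquad\mathcal L(px)=(\tau p-p)x-n_p,\tag{10}$$

where $n_p=\langle(px,JS)S-(px,S)JS\rangle$ is bounded and does not depend on $S$. By (8),

$$\Omega(x,px)\simeq W:=\Delta\mu(p)-\nu_N(p)+\Delta\nu_N(up)-\nu_N(u)\nu_N(p).$$

Lemma 1 with this same $W$ gives $\mathbb EW^2\to0$. Every limit $\nu$ of $\nu_N$ is therefore a measure of mass $\Delta$ on $[d_-,d_+]$ with $(\lambda'-u)\nu=\mu$, where $\lambda'=(1+\nu(u))/\Delta$. By positivity, $\mu$ is carried by $u<\lambda'$ and $\int\mu(du)/(\lambda'-u)\le\Delta<g_1(d_+)$. This forces $\lambda'>d_+$. Thus $\nu=\mu/(\lambda'-u)$, and its mass gives $\lambda'=\lambda$.

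Now $n_p\simeq\nu(up)m-\nu(p)Jm$, so (10) becomes $\mathcal L(pm)\simeq\nu(p)(\lambda-J)m-pm$. For the pair $(m,pm)$ we have $T(S)\simeq T(m)$ by (8), and hence

$$\Omega(m,pm)\simeq W:=\nu(p)\,\alpha_N(\lambda-u)-\Delta\,\alpha_N((\lambda-u)p).$$

Again $\mathbb EW^2\to0$. Every limit of $\alpha_N$ is thus proportional to $\nu/(\lambda-u)$, and it has mass $q$. ∎

The case $p=1$ of the last formula for $\mathcal L(pm)$ is the divergence identity

$$\mathcal Lm=-\mathcal Lx\simeq-\Delta y.\tag{11}$$

Integrating $u-V=\Delta^{-1}-(\lambda-u)$ and its square against the two limit measures gives

$$(x,\xi)\simeq0,\quad|\xi|^2\simeq v,\quad(m,y)\simeq\Delta\sigma^2,\quad|y|^2\simeq\sigma^2,\tag{12}$$

where $v=V-R(0)>0$. Also $\overline{|B_{ii}+v|}\simeq0$, because $J_{ii}=\sum_kd_kO_{ik}^2$ has mean $\tau J$ and variance $O(1/N)$.

We turn to the marginals. From now on $i$ is a uniformly random site. Call functions $\zeta_i(J)\in\mathbb R^k$ *regular* if they are tight and each component has $\overline{|D_i\zeta_i|}\le C$. By (9),

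$$D_i(BS)_i=BS-B_{ii}S+r_i,\qquad\overline{|r_i|}\le C|S|/\sqrt N,$$
$$D_iy_i=y-B_{ii}m+\langle r_i\rangle+\big\langle\xi_i\,[S_i\,BS-(BS)_i\,S]\big\rangle .\tag{13}$$

Cauchy–Schwarz over sites shows that $y_i$ is regular. So is $\langle\phi(S_i)\rangle$ for bounded $\phi$: its derivative is the last bracket with $\xi_i$ replaced by $\phi(S_i)-\langle\phi(S_i)\rangle$.

**Lemma 3.** *Let $\zeta_i$ be regular. In every limit law of $(\xi_i,S_i,\zeta_i)$, the variable $\xi$ is $N(0,v)$ and independent of $(S,\zeta)$.*

*Proof.* Take $a_i=\psi(\xi_i,S_i,\zeta_i)$ with $\psi\in C_c^\infty$, and $b=x$. By (8), the vectors $D_iy_i$ and $D_i\zeta_i$ contribute negligibly to $\overline{(x,D_ia_i)}$. Since $(x,BS)\simeq0$ and $(x,S)\simeq\Delta$, we get

$$\overline{(x,D_ia_i)}\simeq v\Delta\,\overline{\partial_\xi\psi},\qquad T(S)-T(m)\simeq-\Delta(a,BS).$$

By (11), $(a,\mathcal Lx)\simeq\Delta(a,y)$. Lemma 1 with $W=1$ now gives $\mathbb E\,\overline{v\partial_\xi\psi-\xi_i\psi}\to0$. This is Stein's characterization of $N(0,v)$, conditionally on $(S,\zeta)$. ∎

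*Proof of (a).* Take $\zeta_i=(\theta_i,y_i,\langle\phi(S_i)\rangle)$ with $\phi$ bounded and continuous. Given $J$ and the other spins, $S_i$ has law $\pi_{\theta_i+h_i,J_{ii}}$, where $h_i=y_i+\xi_i-B_{ii}S_i$. This kernel is continuous in its parameters. In a limit law we therefore know two conditional distributions for $S$ and $h=y+\xi+vS$:

$$S\mid(\zeta,h)\sim\pi_{\theta+h,R(0)},\qquad h\mid(\zeta,S)\sim N(y+vS,v).$$

By Bayes' rule, the first is the law of $S$ given $\zeta$, reweighted by $e^{(h-y)S-vS^2/2}$. Hence $S\mid\zeta\sim\pi_{\theta+y,V}$. The third component of $\zeta$ equals $E[\phi(S)\mid\zeta]$, because this holds for each $N$. Thus $\langle\phi(S_i)\rangle-\pi_i(\phi)\to0$.

To find the law of $y_i$, take $a_i=\psi(\theta_i,y_i)$ with $\psi\in C_c^\infty$, and $b=m$. Put $\psi'=\partial_y\psi$ and $W=\overline{\sigma^2\psi'-y_i\psi}$. Here $T(S)\simeq T(m)$, and (11)–(13) give

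$$\Omega(a,m)\simeq\Delta W+\overline{\psi'\,\big\langle\Delta\sigma^2\xi_iS_i+q(v-\xi_i^2)\big\rangle}.$$

The function $W$ is regular, since by (8)

$$|D_{ij}W|\le C|D_{ij}y|\le C+C\big\langle(S_i(BS)_j-S_j(BS)_i)^2\big\rangle^{1/2}.$$

The variables $\xi_i^2$ are uniformly integrable, because their mean tends to the mean $v$ of their limit law. So are $\xi_iS_i$, by the fourth moment bound. Lemma 3 with $\zeta_i=(\theta_i,y_i,W)$ therefore gives $\mathbb E[W\Omega]=\Delta\,\mathbb EW^2+o(1)$. By Lemma 1, $W\to0$. Stein's characterization identifies the limit of the empirical law of $(\theta_i,y_i)$, and its second moments converge by (12).

Since $\partial_h^2\ell$ is bounded, $\hat m_i$ is Lipschitz in $\theta_i+y_i$, and $S-\hat m_i$ is uniformly sub-Gaussian under $\pi_i$. Truncation thus extends the convergence of marginals to $\phi$ of quadratic growth, and gives $|m-\hat m|\to0$. Let $\hat m$ and $c$ be the mean and variance of $\pi_{\theta+y,V}$. It follows that

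$$q=E\hat m^2,\qquad\Delta=Ec.\tag{14}$$

The derivatives of $E\ell(\theta+y,V)$ in $\sigma^2$ and $V$ are $\frac12Ec$ and $\frac12E(c+\hat m^2)$. Hence

$$2\partial_qf=R'\cdot(\Delta-Ec),\qquad2\partial_\Delta f=(R'+qR'')(\Delta-Ec)+R'\cdot(q-E\hat m^2),$$

and stationarity is equivalent to (14). ∎

We now solve the adaptive equation (3). Since $\Lambda$ depends on $J$, we need an estimate that is uniform over diagonal matrices. We use Haar concentration [15]: an $L$-Lipschitz function on $SO(N)$, for the Hilbert–Schmidt distance, deviates from its mean by more than $t$ with probability at most $2e^{-Nt^2/(CL^2)}$.

**Lemma 4.** *Let $K=(\Lambda-J)^{-1}$ and let $L_0$ be a large constant. Almost surely, uniformly over diagonal $\Lambda\succeq L_0$,*

$$\mathcal E(\Lambda):=\overline{\big|[(J-R(\tau K))K]_{ii}\big|}\to0 .$$

*Proof.* First take any deterministic sequence of such $\Lambda$. Along a subsequence, $\tau K$ concentrates at some $\Delta<g_1(d_+)$. If $\Delta=0$, then $\mathcal E\le C\tau K\to0$. Otherwise the Gaussian model $S\sim N(0,K)$ satisfies (6) with $q=0$. Lemmas 1–3 apply to it, since they used only (6), the moments of $|S|$, and a reference measure independent of $J$. The variables $\zeta_i=(BK)_{ii}=\langle\xi_iS_i\rangle$ are bounded and have $|D_{ij}\zeta_i|\le C$. By Lemma 3, $\mathbb E\,\overline{\zeta_i^2}=\mathbb E\,\overline{\zeta_i\xi_iS_i}\to0$. Thus $\sup_\Lambda\mathbb E\,\mathcal E(\Lambda)\to0$.

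The function $\mathcal E$ is $CN^{-1/2}$-Lipschitz in $O$, so a deviation $\delta$ has probability at most $2e^{-\delta^2N^2/C}$. It is also $C$-Lipschitz in $\Lambda^{-1}$ for the operator norm, because $K=(1-\Lambda^{-1}J)^{-1}\Lambda^{-1}$. A union bound over a grid of $(C/\delta)^N$ values of $\Lambda^{-1}$ and the Borel–Cantelli lemma finish the proof. ∎

*Proof of (b).* Passing to almost surely convergent subsequences, we may work with a fixed realization. Write $\approx$ for equality up to $o(1)$ at all but $o(N)$ sites. The $c_i$ are bounded, and the $1/c_i$ are tight because $c>0$. Define

$$\gamma(t)=E\frac{c}{1+tc},\qquad\omega(t)=t+R(\gamma(t))-V .$$

Both are analytic near $[0,\infty)$, $\omega(0)=0$, and (7) says that $\omega'(0)>0$.

Let the $V_i$ be bounded, and let $X$ be bounded below with $\tau|X-(\Lambda-J)|\to0$. Put $K(z)=(X+z)^{-1}$. Along a further subsequence the spectral law of $X$ converges, and $\tau K(z)\to k(z)$. For large real $z$, Lemma 4 applied to $\Lambda+z$, together with the resolvent identity, gives

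$$[\Lambda_i+z-R(k(z))]\,K_{ii}(z)\approx1.\tag{15}$$

If $V_i\approx V$ and $t=z+V-R(k(z))\ge0$, then (15) and its average over sites imply

$$K_{ii}(z)\approx\frac{c_i}{1+tc_i},\qquad k(z)=\gamma(t),\qquad z=\omega(t).\tag{16}$$

Suppose first that the $V_i$ form a stable solution. Then $k$ decreases on $[0,\infty)$ from $k(0)=\Delta$. At sites with $\Lambda_i$ below any given bound, the left side of (15) is analytic and locally uniformly bounded in a fixed complex neighbourhood of $[0,\infty)$. By Vitali's theorem, (15) extends to all $z\ge0$. At $z=0$ it reads $(V_i-V)c_i\approx0$, so $V_i\approx V$. Thus (16) holds for all $z\ge0$. Differentiating $z=\omega(t)$ at zero, where $dt/dz\ge1$, gives $\omega'(0)>0$.

Conversely, assume (7). For a positive random variable $Y$, the ratio $E(Y+t)^{-2}/[E(Y+t)^{-1}]^2$ is nonincreasing in $t$, by differentiation and Cauchy–Schwarz. In particular,

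$$\Delta^2R'(\Delta)=1-g_1^2/g_2\quad\text{is nondecreasing in }\Delta.\tag{17}$$

Both factors in $1-\omega'(t)=\gamma^2R'(\gamma)\cdot\gamma^{-2}E(c^{-1}+t)^{-2}$ are therefore nonincreasing in $t$. So $\omega'\ge\omega'(0)>0$, and $\omega$ has a real analytic inverse $t(z)$ on some interval $(-2\eta,\infty)$.

Take $V_i=V$ and, for the moment, $X=\Lambda-J$. By (16), $k(z)=\gamma(t(z))$ for large $z$. This continues $k$ analytically, with real values, to $(-2\eta,\infty)$. By Stieltjes inversion, only $o(N)$ eigenvalues of $X$ lie below $\eta$. Raise them to $\eta$. The new $X$ satisfies the first condition in (5). Vitali's theorem extends the first relation in (16) to $z=0$, which is the second condition.

It remains to evaluate (4) at a stable solution. We have

$$\tau\ln X+\overline{\ln c_i}=\int_0^\infty\Big[\overline{(c_i^{-1}+z)^{-1}}-\tau K(z)\Big]dz\to\int_0^\infty[\gamma(z)-k(z)]\,dz,$$

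since the resolvent identity bounds the integrand by $C(1+z)^{-2}$. By (16), $k\,dz=\gamma(t)\,dt+kR'(k)\,dk$. Since $t-z$ is bounded and $\gamma(\infty)=0$, the limit equals $\int_0^\Delta kR'(k)\,dk=\Delta V-2G(\Delta)$. The last term of (4), divided by $N$, thus tends to $-G(\Delta)$. By (a) and (12), the other two terms contribute

$$\Delta\sigma^2+\tfrac12V(q+\Delta)-E\ell(\theta+y,V)\qquad\text{and}\qquad-\tfrac12(Vq+\Delta\sigma^2).$$

The sum of the three is (2). ∎

*Proof of (c).* For couplings $sJ$, the functional $f_s$ is (2) with $G(\Delta)$ replaced by $G(s\Delta)$. By (12),

$$\frac1N\frac{dF}{ds}=-\frac12\langle(S,JS)\rangle\simeq-\frac12\big[(q_s+\Delta_s)R(s\Delta_s)+sq_s\Delta_sR'(s\Delta_s)\big].$$

By (14), the right side equals $\partial_sf_s(q_s,\Delta_s)$. By stationarity, this is also the total derivative for almost every $s$. At $s=0$, $F/N\to-E\ell(\theta,0)=f_0$. Integrating with dominated convergence gives $F/N\simeq f(q,\Delta)$. ∎

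As an application, we remove the assumption of replica symmetry in an explicit range.

**Theorem 2.** *Let $\rho$ be supported in $[-1,1]$ and let $d_+-d_-<1$. Every subsequence has a further subsequence along which all hypotheses of Theorem 1, including those of (c), hold. Equation* (3) *has an exact solution which is stable. For $\rho=\delta_1+\delta_{-1}$ the stationary point of $f$ is unique, no subsequence is needed, and almost surely*

$$F/N\to f(q,1-q),\qquad\overline{\big[m_i-\tanh\big(\theta_i+(Jm)_i-R(1-q)m_i\big)\big]^2}\to0 .$$

These last two limits are the conclusions of [5,6]. The range includes the condition $\|J\|<1/2$ of [7].

*Proof.* Following [14], write $J=w+Q$ with $w$ a scalar and $0\prec Q\preceq\kappa<1$. Given $S$, draw $\varphi\sim N(QS,Q)$. Given $\varphi$, the spins are independent with laws $\pi_{\theta_i+\varphi_i,w}$. The density of $\varphi$ is proportional to $e^{-U}$, where

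$$U=\tfrac12\varphi^TQ^{-1}\varphi-\sum_i\ell(\theta_i+\varphi_i,w),\qquad\nabla^2U\succeq\kappa^{-1}-1 .$$

The Brascamp–Lieb inequality [16] bounds the variance of a function of $\varphi$ by $\kappa/(1-\kappa)$ times its mean squared gradient. The gradient of $E[Y|\varphi]$ is ${\rm Cov}(Y,S|\varphi)$. Its squared Euclidean length is at most ${\rm Var}(Y|\varphi)$ by Bessel's inequality. Hence ${\rm Var}\,Y\le E\,{\rm Var}(Y|\varphi)/(1-\kappa)$ for every $Y(S)$.

For independent spins, ${\rm Var}\,Y\le\frac12\sum_iE(Y-Y^{(i)})^2$, where $Y^{(i)}$ has spin $i$ resampled [17]. Applied to linear and quadratic forms, this gives

$$\|\chi\|\le C,\qquad{\rm Var}(S^TMS)\le CN\|M\|^2 .$$

These bounds hold on the convex set of all $J$ of spectral width at most $d_+-d_-$. They make the thermal variances of both overlaps $O(1/N)$. By differentiation and (8), they also make $m$ and $\langle|S|^2\rangle$ uniformly Lipschitz in $J$ for the operator norm.

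Haar concentration and the Arzelà–Ascoli theorem now give (6) along a subsequence, for all $sJ$, with Lipschitz $(q_s,\Delta_s)$. We have $s\Delta_s\le1<(d_+-d_-)^{-1}\le g_1(d_+)$. Also $\Delta_s>0$, because $\chi_{ii}$ is at least the mean conditional variance of $S_i$ given the other spins, and the fields $\theta_i+h_i$ are tight.

To solve (3), maximize $\ln\det(\Lambda-J)-\sum_ic_i\Lambda_i$ over diagonal $\Lambda\succ J$. This function tends to $-\infty$ at the boundary and at infinity, and its maximizer satisfies (3). The Schur complement formula gives $\Lambda_i-J_{ii}\ge1/c_i\ge1$, so $\Lambda-J\succeq\eta:=1-(d_+-d_-)$. The same formula gives $0\le V_i-J_{ii}\le\|J\|^2/\eta$. The solution is therefore stable.

For Ising spins, (14) reads $\Delta=1-q$ and $q=\Theta(\sigma^2)$, with $\Theta(\sigma^2)=E\tanh^2(\theta+y)$ and $\sigma^2=qR'(1-q)$. For uniqueness it suffices to show that $d\Theta/dq<1$ at every solution.

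Under the probability measure proportional to $\mu/(\lambda-u)^2$, the variable $Y=u-V$ has $EY=\Delta R'$ and $EY^2=R'$, as in (12). It lies in $[r-1,r]$, where $r=d_+-V\in(0,1)$. From $E(r-Y)(Y+1-r)\ge0$ we get $R'\cdot(1-|2r-1|)\le r(1-r)$, so $R'\le1/2$.

Next, $R''=2g_3/g_2^3-2/\Delta^3$ and $1/g_2=(1-\beta)/\Delta^2$, where $\beta=\Delta^2R'$. For $q>0$, the bound $Y/(1-\Delta Y)\le1/q$ gives

$$g_3/g_2=\Delta\,E(1-\Delta Y)^{-1}\le\Delta\,(1+2\beta+\Delta^3R'/q).$$

Since $(1-\beta)^2(1+2\beta)\le1$, we obtain $qR''\le2R'$, which is trivial for $q=0$. By (17), $\Delta R''\ge-2R'$. Hence

$$-\frac12\le\frac{d\sigma^2}{dq}=R'-qR''\le\frac{(1+q)R'}{\Delta}<\frac1\Delta .$$

At a solution, $\Theta'=E(1-\tanh^2)(1-3\tanh^2)$ lies in $[-\frac13,\Delta]$. So $d\Theta/dq<1$, as required.

Finally, both quantities in the theorem converge in mean and are uniformly Lipschitz in $O$. Haar concentration and the Borel–Cantelli lemma give almost sure convergence. ∎

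Several questions lie beyond this argument. Outside the range of Theorem 2 we have not excluded isolated negative eigenvalues of $\Lambda-J$; such outliers are discussed for the SK model in [13]. We have not treated ensembles that are only approximately invariant, for which see [7], or the network models of [3] with complex auxiliary variables. For the latter, the same integration by parts could be tried on each side of the data matrix.
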